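# The Information Ceiling of Convex Maximum-Entropy Copula Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIND estimator of Kom Samo (2021) measures dependence through the least informative copula with given moments of degree at most $m$. To obtain a finite convex program, it replaces the uniformity of each marginal by $k$ moment conditions. We determine the cost of this replacement. Let $m\ge3$ and $r=\lfloor (m-1)/2\rfloor$. Whichever $k$ test functions are imposed on the marginals, there are smooth bivariate copulas of arbitrarily large mutual information on which the exact problem is correct and the convex program returns at most $r^{-1}\log(k\log k)+O(1)$. Monomials reach this ceiling: when the exact value is $I$, their error is at most $C_\varepsilon e^{(2r+\varepsilon)I}/k^2$. Resolving $I$ nats therefore takes $e^{(r+o(1))I}$ marginal constraints. For odd $m$ the same exponent holds in every dimension. For Spearman correlations ($m=2$), a bounded number of constraints suffices in dimension two, but $e^{\Theta(I)}$ are needed in dimension 84.

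## 1 Introduction

Large mutual information is hard to measure. A histogram with $k$ bins per axis cannot report more than $\log k$ nats, and a distribution-free lower confidence bound from $n$ samples is $O(\log n)$ (McAllester and Stratos, 2020). Kom Samo (2021) proposed to estimate a few rank moments and report the information in the maximum-entropy copula that has them. Such copulas go back to Meeuwissen and Bedford (1997).

Uniform marginals amount to infinitely many constraints. MIND keeps only the first $k$ moments of each marginal, a device also used by Chu (2011). Theorem 4.1(A) of Kom Samo (2021) states that the resulting error vanishes as $k\to\infty$. It gives no rate, and the discussion that follows it suggests that a small $k$ may be enough.

Earlier quantitative work addresses related questions. Barron and Sheu (1991) and Borwein and Lewis (1991) study maximum-entropy approximation of a given density, with bounds that depend on its regularity. Alfonsi et al. (2021) relax the marginals of optimal transport problems to $k$ test functions and obtain rates $1/k$ and $1/k^2$ in particular cases; see also Mula and Nouy (2022) and De Pascale et al. (2026). Those results concern linear costs. Entropy diverges at the boundary of the feasible moments, so a small enlargement of the feasible set can change it without limit.

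We ask how large $k$ must be as a function of the information being measured. We prove an exponential lower bound for every choice of test functions. We match its exponent for two variables at every degree $m\ge3$, and for any number of variables at odd degrees. We know of no earlier bound of this kind in either direction.

Section 2 fixes notation and recalls three classical tools. Section 3 states the two main theorems, and Section 4 draws their consequences for estimation. Section 5 treats Spearman correlations. The longer proofs are in the Appendix.

## 2 Background

Fix $d\ge2$ and $m\ge2$. Constants $c,C>0$ depend only on $d$ and $m$ unless indicated. A *copula* is a probability law on $[0,1]^d$ with uniform marginals, possibly singular. For a density $q$ on the cube, put
$$D(q)=\int q\log q,$$
and put $D=\infty$ for laws without a density. For a copula, $-D$ is the copula entropy. When $d=2$, $D$ is the mutual information.

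A multi-index is *mixed* if it has at least two nonzero entries. A function is *separable* if it is a sum of functions of one coordinate each. Let $\beta(q)$ be the vector of moments $E_q u^\alpha$ over mixed $\alpha$ with $|\alpha|\le m$. The vectors $\beta$ of all copulas form a compact convex set $\mathcal M$.

**Definition 2.1.** Let $\mathcal T$ be a finite set of bounded measurable *test functions* on $[0,1]$. A density $q$ *passes* $\mathcal T$ if $E_q\,t(u_i)=\int_0^1t$ for every $i$ and every $t\in\mathcal T\cup\{u,\dots,u^m\}$. Set
$$I(\beta)=\inf\{D(q): q\text{ is a copula},\ \beta(q)=\beta\},$$
$$I_{\mathcal T}(\beta)=\inf\{D(q): q\text{ passes }\mathcal T,\ \beta(q)=\beta\}.$$
For $\mathcal T=\{u,\dots,u^k\}$ with $k\ge m$, write $I_k$.

Both functions are convex, and $0\le I_{\mathcal T}\le I$. The numbers $-I$ and $-I_k$ are the values of the problems (MIND) and (A-MIND) of Kom Samo (2021) with polynomial statistics. The convex program (CVX-MIND) solves the latter.

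**Theorem 2.1 (classical).**

1. (Kantorovich duality; see Kellerer, 1984.) Let $\psi$ be continuous, and let $\mu$ maximize $E\psi$ over copulas. There are continuous $g_i$ with $\sum_i g_i(u_i)\ge\psi(u)$ on the cube, with equality on the support of $\mu$.
2. (Carlier and Laborde, 2020.) For bounded $\Psi$ there are bounded $f_i$ such that $\exp(\Psi(u)-\sum_i f_i(u_i))$ is a copula density.
3. (Freud, 1955; Ganelius, 1956.) For smooth $2\pi$-periodic $G$ and $k\ge1$, there is a trigonometric polynomial $\tau\ge G$ of degree at most $k$ with $\int_0^{2\pi}(\tau-G)\le Ck^{-2}\int_0^{2\pi}|G''|$.

The product form in the next proposition appears in Theorem 3.1 of Kom Samo (2021). We also need the other assertions.

**Proposition 2.1.** The function $I$ is finite exactly on the interior of $\mathcal M$. It is continuous there and tends to infinity at the boundary. For interior $\beta$, the minimizer is
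$$p_\beta(u)=\exp\Big(\Psi(u)-\sum_i f_i(u_i)\Big),\tag{1}$$
where $\Psi$ is a polynomial of degree at most $m$ and the $f_i$ are smooth. Moreover, $p_\beta$ maximizes $E_q\Psi-D(q)$ over copulas.

The proof is in Appendix A.1. If the data have copula $p_\beta$, the exact problem recovers their copula entropy without error.

## 3 The Information Ceiling

### 3.1 Motivation and Roadmap

The boundary of $\mathcal M$ is cut out by inequalities $\psi(u)\le\sum_i g_i(u_i)$. Although $\psi$ is a polynomial, the $g_i$ can have corners. Any $k$ test functions leave an uncertainty of order $k^{-2}$ in the expectation of a function with a suitably placed corner. A density can therefore pass the tests while its moments lie about $k^{-2}$ outside $\mathcal M$.

This slack can be spent on entropy. Suppose the inequality is tight to order $2r$ along a line that carries almost all the mass. Spreading that mass over a strip of width $w$ costs $w^{2r}$, so we can afford $w\approx k^{-1/r}$. The resulting density has $D\approx r^{-1}\log k$.

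The upper bound shows that this is the worst case. Small information forces the low-order mixed derivatives of $\Psi$ to be small where the mass lies. Tightness of odd order is impossible. For two variables, tightness of the full order $m$ occurs only along a diagonal, which we handle by rescaling. This leaves
$$r=\Big\lfloor\frac{m-1}{2}\Big\rfloor .$$

### 3.2 A Ceiling for Every Choice of Test Functions

**Theorem 3.1.** Let $m\ge3$ and $d\ge2$, and let $\mathcal T$ be any set of $k\ge3$ test functions. For every $J\ge0$ there is a moment vector $\beta$ with
$$I(\beta)=J\qquad\text{and}\qquad I_{\mathcal T}(\beta)\le\frac1r\log(k\log k)+C .$$
For $m=3,4$, the bound improves to $\log k+C$.

The proof is in Appendix A.2. It uses the dimension count familiar from $n$-widths (Pinkus, 1985). The coupling it perturbs has the shape of the extremal couplings for sums in Rüschendorf (1982).

### 3.3 Monomials Reach the Ceiling

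Put $\kappa=r$ if $m\ge3$ and either $m$ is odd or $d=2$. Put $\kappa=m/2$ in the remaining cases.

**Theorem 3.2.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $k\ge m$ and all $\beta$ with $I(\beta)<\infty$,
$$0\le I(\beta)-I_k(\beta)\le C_\varepsilon\,\frac{e^{(2\kappa+\varepsilon)I(\beta)}}{k^2}.$$

The proof is in Appendices A.3 and A.4. It uses compactness, so $C_\varepsilon$ is not explicit. Its volume estimate builds on the rectangle argument for sublevel sets (Carbery et al., 1999). Carlier et al. (2023) use a related argument for entropic transport with a nondegenerate mixed derivative. Here the degenerate points determine the exponent.

## 4 Estimation

### 4.1 Choice of $k$

Let $K(J)$ be the least size of a set $\mathcal T$ such that $I-I_{\mathcal T}\le1$ whenever $I\le J$. Define the *ceiling* of the monomial program by
$$\Lambda_k=\lim_{J\to\infty}\ \inf\{I_k(\beta): I(\beta)=J\}.$$
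The infimum is nondecreasing in $J$. Indeed, moving $\beta$ toward the moments of the independence copula lowers $I$ continuously to zero and does not raise $I_k$.

**Corollary 4.1.** Let $m\ge3$, and suppose that $m$ is odd or $d=2$. Then
$$K(J)=e^{(r+o(1))J}\qquad\text{and}\qquad \Lambda_k=\Big(\frac1r+o(1)\Big)\log k .$$

*Proof.* Theorem 3.1 gives $K\log K\ge ce^{rJ}$ for large $J$, and the upper bound on $\Lambda_k$. By Theorem 3.2, the error of $I_k$ tends to zero uniformly on $\{I\le(\kappa+\varepsilon)^{-1}\log k\}$. This gives the other two bounds. ∎

Table 1 collects what this argument and Section 5 give.

| Degree | Dimension | Limiting value of $\Lambda_k/\log k$ |
|---|---|---|
| odd $m\ge3$ | $d\ge2$ | $2/(m-1)$ |
| even $m\ge4$ | $d=2$ | $2/(m-2)$ |
| even $m\ge4$ | $d\ge3$ | between $2/m$ and $2/(m-2)$ |
| $m=2$ | $d=2$ | $\infty$ |
| $m=2$ | $d\ge84$ | between $1$ and an absolute constant |

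*Table 1: The ceiling of the convex program. A range bounds both the lower and the upper limit.*

### 4.2 Properties

**Persistence with unlimited data:** Suppose the data have the copula $p_\beta$ supplied by Theorem 3.1. The rank moments converge to $\beta$, and $I_{\mathcal T}$ is continuous there. The estimate therefore converges to a value below the stated bound, however large $J$ is.

**Random vectors:** In that example only the first two coordinates are dependent. Placing them in different blocks gives the same conclusion for the mutual information between two vectors.

**Unboundedness:** The estimator can return arbitrarily large values, for instance on nearly comonotone data. The ceiling is the amount it is guaranteed to report when the exact value is large.

**Adaptive tests:** Theorem 3.1 requires $\mathcal T$ to be fixed before $\beta$. This is necessary. If $\mathcal T$ consists of the unknown functions $f_i$ in (1), every admissible $q$ has $D(q)\ge E_q\log p_\beta=I(\beta)$.

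## 5 Applications

For $m=2$, the vector $\beta$ encodes the Spearman correlation matrix. This is the degree used in the Gaussian benchmark of Kom Samo (2021).

### 5.1 One Rank Correlation Needs Few Moments

**Proposition 5.1.** If $m=d=2$, then $I-I_k\to0$ as $k\to\infty$, uniformly over Spearman correlations in $(-1,1)$. Also $\Lambda_k=\infty$ for every $k\ge2$.

The proof is in Appendix A.5. In this case a small $k$ is justified.

### 5.2 A Matrix of Rank Correlations Can Need Exponentially Many

**Theorem 5.1.** Let $m=2$ and $d\ge84$, and let $\mathcal T$ be any set of $k\ge2$ test functions. For every $J\ge0$ there is a $\beta$ with $I(\beta)=J$ and $I_{\mathcal T}(\beta)\le C\log k$, where $C$ is absolute.

Together with Theorem 3.2, this gives $K(J)=e^{\Theta(J)}$. The proof, in Appendix A.6, uses a fourth-moment identity to force certain linear combinations of the coordinates to be nearly $\pm1$. Wang, Wang and Wang (2019) used fourth moments to exhibit a correlation matrix that is not a Spearman matrix. Wang and Zhang (2026) located the first dimension in which such a matrix exists.

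## 6 Conclusion

With polynomial statistics of degree at least three, no fixed family of marginal tests avoids a cost exponential in the information being measured. For two variables, and for odd degrees in every dimension, the best exponent is $\lfloor(m-1)/2\rfloor$, and the monomials used by MIND attain it. We have not determined the exact exponent for even degrees in dimension three or more, nor the least dimension in which Spearman constraints have a finite ceiling for every $k$.

## A Proofs

### A.1 Proof of Proposition 2.1

**Domain:** For a copula $\mu$, let $\mu_N$ spread the mass of each of the $N^d$ grid cubes uniformly over that cube. Then $\mu_N$ is a copula, $D(\mu_N)\le d\log N$, and $\mu_N\to\mu$ weakly. So $\{I<\infty\}$ is a convex dense subset of $\mathcal M$, and it contains the interior.

Conversely, suppose a copula density $q$ has $\beta(q)$ outside the interior. Then $q$ maximizes $E\psi$ for some nonzero combination $\psi$ of mixed monomials. By Theorem 2.1(1), $\psi$ agrees with a separable function on a set $S$ of positive volume.

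Fix $a\ne b$. For small $t$, the points $x$ for which $x$, $x+te_a$, $x+te_b$ and $x+te_a+te_b$ all lie in $S$ form a set of positive volume. The mixed second difference of $\psi$ over these four points is a polynomial in $x$ that vanishes on that set, hence everywhere. Dividing by $t^2$ and letting $t\to0$ gives $\partial_a\partial_b\psi=0$ for all $a\ne b$, a contradiction.

Copulas form a weakly compact set and $D$ is lower semicontinuous. So the infimum is attained and $I$ is lower semicontinuous, which gives divergence at the boundary. Convexity gives continuity in the interior.

**Form of the minimizer:** Let $\Psi$ be the polynomial whose coefficients are a subgradient of $I$ at $\beta$. Then $p_\beta$ maximizes $E_q\Psi-D(q)$ over copulas. Let $p$ be the density given by Theorem 2.1(2). Every copula $q$ satisfies
$$E_q\Psi-D(q)=\sum_i\int_0^1 f_i-KL(q\|p),$$
so $p_\beta=p$. Uniformity of the marginals reads
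$$f_i(u_i)=\log\int\exp\Big(\Psi(u)-\sum_{j\ne i}f_j(u_j)\Big)\,du_{-i},\tag{2}$$
which shows that $f_i$ has a smooth version. ∎

### A.2 Proof of Theorem 3.1

Adding tests can only raise $I_{\mathcal T}$, so we may assume that $k$ is large.

**Reduction to one density:** Suppose $q$ passes $\mathcal T$ and $\beta(q)\notin\mathcal M$. For $t\in[0,1]$, let $\beta_t$ be the moment vector of the density $1-t+tq$. That density passes $\mathcal T$, so $I_{\mathcal T}(\beta_t)\le D(q)$. By Proposition 2.1, $I(\beta_t)$ takes every value in $[0,\infty)$.

It remains to find such a $q$ with small $D(q)$. We do so for $d=2$. For larger $d$, append independent uniform coordinates.

**A perturbation that the tests miss:** On $[-\frac12,\frac12]$, subtract from $t_+$ its $L^2$ projection on the polynomials of degree at most $m$. Normalize the result and extend it by zero. This gives a function $\chi$ with $|\chi|\le1$, orthogonal to those polynomials, such that
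$$c_0:=\int t_+\chi(t)\,dt=\int(-t)_+\chi(t)\,dt>0 .$$

Given $\eta_0\in(0,1]$, divide $[0,\eta_0]$ into $k+1$ cells of length $\ell=\eta_0/(k+1)$, with centres $x_j$. By counting dimensions, some nonzero combination
$$b(u)=\sum_j\lambda_j\,\chi\big((u-x_j)/\ell\big)\tag{3}$$
is orthogonal to all $k$ tests. Scale it so that $\max_j|\lambda_j|=\lambda_{j_*}=1$ for some $j_*$, and put $\eta=x_{j_*}$. Then $|b|\le1$ and $|\int_0^ub|\le\ell$. On each cell, $b$ is orthogonal to polynomials of degree at most $m$.

In the rest of this proof $\eta_0\le\frac12$.

**A moment inequality for copulas:** Let
$$\Phi(x)=(1+\eta-x)^{2r}(2\eta-x),\qquad F(u)=\tfrac12\Phi_+(2u)=(1+\eta-2u)^{2r}(\eta-u)_+ .$$
The degree of $\Phi$ is $2r+1\le m$. For $x\le2\eta$, $\Phi$ is a product of nonnegative decreasing affine functions, and for $x\ge2\eta$ it is nonpositive. So $\Phi_+$ is convex, and $\Phi(u+v)\le F(u)+F(v)$. Every copula therefore satisfies
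$$E\,\Phi(u+v)\le2\int_0^1F.\tag{4}$$

On each cell other than the one centred at $\eta$, $F$ is a polynomial of degree at most $m$. Hence
$$\int_0^1Fb=\ell^2\big((1-\eta)^{2r}c_0+O(\ell)\big)\ge c\ell^2.\tag{5}$$

**A density that violates it:** Let $a\in(0,\frac12]$ be a constant to be chosen, and put $\delta=a\ell$. Let $Q$ be the quantile function of the density $1+ab$. It is 2-Lipschitz and satisfies $|Q(s)-s|\le\delta$. The number $\eta'=Q^{-1}(\eta)$ satisfies $|\eta'-\eta|\le\delta$ and $\eta'\le\eta_0$.

Divide $[0,\eta']$ into $n_1=\lceil1/\delta\rceil$ equal intervals, and $[\eta',1]$ into $n_2=\lceil\delta^{-1/r}\rceil$ equal intervals. Draw $s$ uniformly from $[0,1]$. If $s\le\eta'$, draw $t$ uniformly from the interval containing $s$. Otherwise draw $t$ uniformly from the image of that interval under $x\mapsto1+\eta'-x$. Then $t$ is uniform, so the density $q$ of $(u,v)=(Q(s),Q(t))$ has marginals $1+ab$ and passes $\mathcal T$.

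There are two cases.

- If $s\le\eta'$, then $u,v\le\eta$ and $|u-v|\le2\delta$. Taylor's formula gives $\Phi(u+v)\ge F(u)+F(v)-C\delta^2$.
- If $s>\eta'$, then $F(u)=F(v)=0$ and $|u+v-1-\eta|\le4\delta^{1/r}$. The same inequality follows from the definition of $\Phi$.

By (5),
$$E_q\Phi(u+v)\ge2\int_0^1F+2ca\ell^2-Ca^2\ell^2 .$$
For a small enough constant $a$, this violates (4). The pure moments of $q$ up to degree $m$ are uniform, so no copula has the mixed moments of $q$.

**Its entropy:** The marginal densities are at most $3/2$. Therefore
$$D(q)\le\eta'\log\frac{n_1}{\eta'}+(1-\eta')\log\frac{n_2}{1-\eta'}+2\log\tfrac32
\le\Big(\eta'+\frac{1-\eta'}r\Big)\log\frac1\ell+C .$$
Taking $\eta_0=1/\log k$ gives the first bound. When $r=1$, taking $\eta_0=\frac12$ gives the second. ∎

### A.3 Three Lemmas

Write $\Gamma(\beta)=\sup_{k\ge m}k^2\big(I(\beta)-I_k(\beta)\big)$. In (1), separable polynomials of degree at most $m$ can be moved between $\Psi$ and the $f_i$. The first lemma holds for every such choice.

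**Lemma A.1.** Let $p=p_\beta$. For each $\lambda>2$,
$$\Gamma(\beta)\le C_\lambda\sum_i\Big(E_p|\partial_i^2\Psi|+\big(E_p|\partial_i\Psi|^\lambda\big)^{1/\lambda}\Big).$$

*Proof.* Substitute $u_i=(1+\cos\theta)/2$ and put $G_i(\theta)=f_i(u_i)$. Apply Theorem 2.1(3) and symmetrize the majorant in $\theta$. This gives an algebraic polynomial $\tau_i\ge f_i$ of degree at most $k$ with
$$\int_0^1(\tau_i-f_i)\le Ck^{-2}\int_0^{2\pi}|G_i''| .$$
If $q$ is admissible for $I_k(\beta)$, then $E_q\Psi=E_p\Psi$, and
$$D(q)\ge E_q\log p\ge E_p\Psi-\sum_i\int_0^1\tau_i=I(\beta)-\sum_i\int_0^1(\tau_i-f_i).$$

By (2), $G_i''$ equals $E_p[\partial_\theta^2\Psi\mid u_i]$ plus a conditional variance, where
$$\partial_\theta^2\Psi=u_i(1-u_i)\,\partial_i^2\Psi+(\tfrac12-u_i)\,\partial_i\Psi .$$
By periodicity, $\int|G_i''|$ is twice the integral of the negative part of $G_i''$. Since $|d\theta|=du_i/\sqrt{u_i(1-u_i)}$, we obtain
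$$\int_0^{2\pi}|G_i''|\le C\,E_p\Big[|\partial_i^2\Psi|+\frac{|\partial_i\Psi|}{\sqrt{u_i(1-u_i)}}\Big].$$
Hölder's inequality finishes the proof, because $u_i$ is uniform and the exponent conjugate to $\lambda$ is below 2. ∎

**Lemma A.2.** Let $\Psi$ be a polynomial of degree at most $m$. Let $P\ge0$ be continuous on the cube, with $P+\Psi$ separable. For every mixed $\alpha$ and every $T\ge2$,
$$\operatorname{vol}\{x\in[0,1]^d: P(x)\le1,\ |\partial^\alpha\Psi(x)|\ge T^{|\alpha|}\}\le C\,\frac{\log T}{T}.$$

*Proof.* Write $\alpha=e_a+e_b+\gamma$ with $a\ne b$, and put $H=\partial_a\partial_b\Psi$. We may assume $H\not\equiv0$. Let $w(x)$ be the distance from $x$ to the complex zero set of $H$, truncated at 1. This function is 1-Lipschitz. We first record three standard properties (compare Hörmander, 1983, §11.1):

- (a) $|H(y)|\ge2^{-m}|H(x)|$ when $|y-x|\le w(x)/2$.
- (b) $w(x)^{|\gamma|}\,|\partial^\gamma H(x)|\le C|H(x)|$.
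- (c) $\operatorname{vol}\{x\in[0,1]^d:w(x)\le s\}\le Cs$.

If $H(x)\neq0$ and $e$ is a real unit vector, then $H(x+te)=H(x)\prod_j(1-t/t_j)$ with $|t_j|\ge w(x)$. This gives (a), and it gives (b) for directional derivatives. Fix finitely many directions $e$ such that the operators $\partial_e^l$ span the derivatives of order $l$ for each $l\le m$. Then (b) follows.

For (c), let $s<1$. Suppose that in each of these directions every root $t_j$ has modulus above $C_1s$. Then all derivatives of $H$ of order $l$ at $x$ are at most $C|H(x)|(C_1s)^{-l}$ in absolute value. For large $C_1$, Taylor's formula gives $w(x)>s$. On a line where $H\not\equiv0$, the points within $C_1s$ of a complex root of the restriction have total length at most $2mC_1s$. Fubini's theorem now gives (c).

By (c), we may discard the points with $w\le1/T$. By (b), the remaining points of the set in the lemma have $|H|\ge cT^2$.

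For each dyadic $s\in[\frac1{2T},1]$, tile $[0,1]^d$ by equal cubes of diameter between $s/4$ and $s/2$. Keep the cubes containing a remaining point with $s\le w<2s$. They lie in $\{w\le3s\}$, so by (c) there are at most $Cs^{1-d}$ of them. On each one, $|H|\ge cT^2$ by (a), and so $H$ has constant sign.

Suppose $H>0$ on such a cube, and that it contains points $x$ and $y=x+t(e_a-e_b)$ with $P(x),P(y)\le1$. The integral of $H$ over the axis-parallel square with opposite corners $x,y$ equals
$$P(x)+P(y)-P(x+te_a)-P(x-te_b)\le2 .$$
Thus $|t|\le C/T$. If $H<0$, use the direction $e_a+e_b$ instead. In both cases $\{P\le1\}$ has volume at most $Cs^{d-1}/T$ in that cube. Sum over the cubes and over the $O(\log T)$ values of $s$. ∎

**Lemma A.3.** Let $\mu$ maximize $E\psi$ over copulas, where $\psi$ is continuous. Let $R$ be smooth on an open box $U\subset[0,1]^d$, with $\psi-R$ separable on $U$. Suppose $R$ vanishes to order exactly $j$ at every point of a Borel set $V\subset U$, where $j\ge3$ is odd. Then $\mu(V)=0$.

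*Proof.* Theorem 2.1(1) gives functions $g_i$ with $\sum_i g_i\ge R$ on $U$, with equality on the support of $\mu$. Suppose $\mu(V)>0$. Choose a compact set $S\subset V\cap\operatorname{supp}\mu$ of positive mass, and let $S_i$ be its coordinate projections.

Take $x\in S$ and replace its $i$-th coordinate by $s\in S_i$. Since $R$ vanishes to order $j$ at $x$, we get $g_i(s)-g_i(x_i)\ge-C'|s-x_i|^j$, with $C'$ depending on $R$ and $S$. By symmetry,
$$|g_i(s)-g_i(s')|\le C'|s-s'|^j\qquad(s,s'\in S_i).$$

The marginals of $\mu$ are uniform, so some $x\in S$ has every coordinate $x_i$ a density point of $S_i$. As $t\to0$, a point $s\in S_i$ at distance $O(t)$ from $x_i$ can be joined to $x_i$ by a monotone chain in $S_i$ with steps $o(t)$. Summing along the chain gives $g_i(s)-g_i(x_i)=o(t^j)$.

The leading Taylor form $R_x$ of $R$ at $x$ is nonzero and odd, so $R_x(y)>0$ for some $y$. Choose points $x^t=x+ty+o(t)$ in $\prod_iS_i$. Since $\sum_i g_i(x_i)=R(x)=0$,
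$$o(t^j)=\sum_ig_i(x^t_i)\ge R(x^t)=t^jR_x(y)+o(t^j)$$
as $t\downarrow0$. This is a contradiction. ∎

### A.4 Proof of Theorem 3.2

Suppose the theorem fails for some $\varepsilon$. Then $\Gamma e^{-(2\kappa+\varepsilon)I}\to\infty$ along a sequence of moment vectors. We suppress the index and pass to subsequences freely.

Write $p=p_\beta$. Choose $\Psi$ in (1) to have only mixed monomials, and let $\Theta$ be its largest absolute coefficient. Lemma A.1 gives $\Gamma\le C\Theta$, so $\Theta\to\infty$. Put $L=\log\Theta$. We reach a contradiction by proving
$$I\ge L/m-o(L)\qquad\text{and}\qquad\log\Gamma\le2\kappa I+o(L).\tag{6}$$

**From derivatives to information:** Let $1\le T\le\Theta$. Suppose that, with $p$-probability $1-o(1)$, some mixed $\alpha$ satisfies $|\partial^\alpha\Psi|\ge T^{|\alpha|}$. We claim that
$$I\ge\log T-o(L).\tag{7}$$

By (2), $f_i'=E_p[\partial_i\Psi\mid u_i]$. So $\log p$ is $C\Theta$-Lipschitz, and $\max p\le C\Theta^d$. Put $L'=(d+2)L$ and $P=\log(\max p/p)/L'$. For large $\Theta$, the set $\{P\le1\}$ contains $\{p\ge1/\Theta\}$, so it has $p$-probability $1-o(1)$.

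We may assume $T\ge2L'$, since (7) is otherwise trivial. Apply Lemma A.2 to $\Psi/L'$ and $T/L'$, for each $\alpha$. This gives a set $B$ of $p$-probability $1-o(1)$ and volume at most $CL^2/T$. The data processing inequality gives
$$D(p)\ge p(B)\log\frac1{\operatorname{vol}B}-\log2,$$
and (7) follows.

**The limiting copula:** Let $\mu'$ be any copula. Compare $p$ with the grid approximation $\mu'_N$, $N=\lceil\Theta\rceil$, using the last assertion of Proposition 2.1. This gives
$$E_p\Psi\ge E_{\mu'}\Psi-CL.\tag{8}$$
We may assume that $\Psi/\Theta\to\Psi_0$ and that $p\to\mu$ weakly. Then $\Psi_0$ is not separable, and by (8), $\mu$ maximizes $E\Psi_0$ over copulas.

Let $V_j$ be the set where all mixed derivatives of $\Psi_0$ of order at most $j$ vanish. Suppose $\mu(V_j)=0$. By weak convergence, with probability $1-o(1)$ one of the corresponding derivatives of $\Psi$ exceeds $\Theta/L$ in absolute value. Taking $T=(\Theta/L)^{1/j}$ in (7) gives $jI\ge L-o(L)$.

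The set $V_m$ is empty. This proves the first half of (6), and the second half when $\kappa=m/2$. When $\kappa=r$, the second half follows whenever $\mu(V_{2r})=0$.

**Odd degree:** Here $2r=m-1$. Put $V=V_{m-1}$. If $V$ is empty or lies in a hyperplane $\{u_i=\text{const}\}$, then $\mu(V)=0$.

Otherwise move the origin to a point of $V$. Up to a separable polynomial, $\Psi_0$ is then a nonzero form $Q(y)$ of degree $m$ with only mixed monomials. For $x\in V$, the mixed derivatives of $Q$ of order $m-1$ vanish at $x$. This says that the derivative of $Q$ in the direction $x$ has the form
$$\partial_xQ(y)=\sum_ic_i(x)\,y_i^{m-1}.$$
Since $\partial_x\partial_{x'}Q=\partial_{x'}\partial_xQ$ and $m\ge3$, we have $c_i(x)x_i'=c_i(x')x_i$ for $x,x'\in V$. No coordinate vanishes on all of $V$, so $c_i(x)=\lambda_ix_i$ for constants $\lambda_i$.

The nonzero form $R(y)=Q(y)-\sum_i\lambda_iy_i^m/m$ thus satisfies $R(x+y)=R(y)$ for all $x\in V$. It vanishes to the odd order $m$ at every point of $V$. Lemma A.3 gives $\mu(V)=0$.

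**Even degree in dimension two:** Now $m\ge4$ and $2r=m-2$. Put $H=\partial_u\partial_v\Psi_0$, a nonzero polynomial of degree at most $m-2$. Then $V_{m-2}$ is the set where $H$ vanishes to order at least $m-3$.

Factor $H$ into real irreducible polynomials. Discard finitely many points and axis-parallel lines, which are $\mu$-null. Each remaining zero lies on exactly one factor, and both partial derivatives of that factor are nonzero there. The order of the zero is the multiplicity of the factor.

First consider a factor of multiplicity $m-3$. Its remaining zeros in the open square are covered by countably many boxes in which they form the graph of an analytic diffeomorphism $v=\gamma(u)$ between the sides. In such a box, put
$$R(u,v)=\int_{\gamma(u)}^v\int_{\gamma^{-1}(v')}^uH(u',v')\,du'\,dv'.$$
Then $\partial_u\partial_vR=H$, so $\Psi_0-R$ is separable. Also $R$ vanishes to order exactly $m-1$ along the graph. By Lemma A.3, the graph is $\mu$-null.

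A factor of multiplicity $m-2$ means that $H=\pm h^{m-2}$ with $h$ affine. Up to a constant, $E_\mu\Psi_0$ equals $\iint H(u,v)\,\mu([0,u]\times[0,v])\,du\,dv$. The Fréchet bounds show that the only maximizer is the diagonal copula for the plus sign, and the antidiagonal copula for the minus sign. So $\mu\{h=0\}=0$ unless $\{h=0\}$ is that diagonal.

Reflecting $v\mapsto1-v$ preserves $I$ and $I_k$. The only case left is therefore $H=c'(u-v)^{m-2}$ with $c'>0$.

**Rescaling near the diagonal:** Subtract a separable polynomial so that $\Psi$ and its gradient vanish on the diagonal. This affects neither (7) nor (8). We get
$$\Psi=-A(u-v)^m+\sum_{j=2}^{m-1}a_j(v)(u-v)^j,\qquad A\asymp\Theta,\quad\|a_j\|_\infty=o(A).$$
Define
$$s=\max\Big\{(L^2/A)^{1/m},\ \max_j\big(\|a_j\|_\infty/A\big)^{1/(m-j)}\Big\},\qquad z=\frac{u-v}s .$$
Then $s\to0$ and $As^m\ge L^2$. Moreover $\Psi=As^m\varphi(v,z)$, where
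$$\varphi(v,z)=-z^m+\sum_{j=2}^{m-1}b_j(v)z^j,\qquad\|b_j\|_\infty\le1 .$$

Apply (8) with the diagonal copula. It gives $E_p\varphi\ge-o(1)$. Since $\varphi\le C-z^m/2$, we obtain $E_pz^m\le C$.

Put $Z=s+|u-v|\le2$, so that $E_pZ^m\le Cs^m$. The first derivatives of $\Psi$ are bounded by $CAZ^{m-1}$, and the second derivatives by $CAZ^{m-2}$. Lemma A.1 gives
$$\Gamma\le C_\lambda A\big(s^{m-2}+s^{m/\lambda}\big).$$
We have $m\ge4$ and $\log(1/s)=O(L)$, and $\lambda>2$ is arbitrary. Hence $\log\Gamma\le\log(As^2)+o(L)$. It remains to prove
$$(m-2)I\ge\log(As^2)-o(L).\tag{9}$$

If $s=(L^2/A)^{1/m}$ along a subsequence, then (9) follows from the first half of (6). Otherwise $\max_j\|b_j\|_\infty=1$. We may then assume that $\varphi$ converges to a polynomial $\varphi_0$, and that the law of $(v,z)$ converges weakly to a law $\nu$. For all but finitely many $v$, the polynomial $\varphi_0(v,\cdot)$ differs from $-z^m$.

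**The rescaled limit:** For smooth $g$, equality of the two marginals gives
$$0=E_p[g(u)-g(v)]/s=E_p[g'(v)z]+O(s).$$
The bound on $E_pz^m$ lets us pass to the limit, so $E_\nu[z\mid v]=0$.

Let $e(v)$ be the value at $0$ of the least concave majorant of $\varphi_0(v,\cdot)$:
$$e(v)=\sup_{a,b>0}\frac{b\,\varphi_0(v,a)+a\,\varphi_0(v,-b)}{a+b}.$$
The quotient is a polynomial in $v$ for each pair $(a,b)$. Using finitely many pairs, we can therefore choose $a(v),b(v)$ constant on finitely many intervals, so that the integral of the quotient is arbitrarily close to $\int_0^1e$.

Tile each interval by blocks of length $s(a+b)$. In each block, let $u$ be the cyclic shift of $v$ by $sa$. On the leftover set, which has length $O(s)$, put $u=v$. This defines a copula under which, in each block, $z=a$ with probability $b/(a+b)$ and $z=-b$ otherwise.

Use this copula in (8), and recall that $L/(As^m)\to0$. We obtain $\liminf E_p\varphi\ge\int e$. The functions $\varphi$ are uniformly bounded above and converge locally uniformly, so $E_\nu\varphi_0\ge\int e$.

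On the other hand, for each $v$ there is a slope $\xi_v$ with $\varphi_0(v,z)\le e(v)+\xi_vz$ for all $z$. Since $E_\nu[z\mid v]=0$, equality must hold $\nu$-almost surely. So $z$ almost surely maximizes $z'\mapsto\varphi_0(v,z')-\xi_vz'$.

At a maximizer, the first nonzero derivative has even order. If that order is $m$, the function is a constant minus $(z'-z)^m$. Its maximizer is then unique, so $z=0$ by the mean condition, and $\varphi_0(v,\cdot)=-z^m$. This happens with probability zero. Therefore, $\nu$-almost surely,
$$\partial_z^j\varphi_0(v,z)\ne0\quad\text{for some }2\le j\le m-2 .$$

For bounded $z$, we have $\partial_u^{j-1}\partial_v\Psi=-As^{m-j}\big(\partial_z^j\varphi+O(s)\big)$. So with $p$-probability $1-o(1)$, some $j$ in this range satisfies
$$|\partial_u^{j-1}\partial_v\Psi|\ge\frac{As^{m-j}}L\ge T^j,\qquad T=\frac1s\Big(\frac{As^m}L\Big)^{1/(m-2)}.$$
Since $T^{m-2}=As^2/L$, inequality (7) gives (9). ∎

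### A.5 Proof of Proposition 5.1

Let $\rho$ be the Spearman correlation. On compact subsets of $(-1,1)$, $I$ is bounded, and Theorem 3.2 gives uniform convergence. By reflection, it suffices to show that $I_2\to\infty$ and $I-I_2\to0$ as $\rho\to1$.

Every admissible density has $E(u-v)^2=\sigma^2:=(1-\rho)/6$. Its differential entropy is $h(u-v)+h(v\mid u-v)\le\frac12\log(2\pi e\sigma^2)$. Hence $I_2\ge-\frac12\log(2\pi e\sigma^2)$.

For the other direction, let $u$ be uniform and let $\xi$ be an independent standard Gaussian. Let $v$ be the distance from $u+\sigma\xi$ to $2\mathbb Z$. Then $v$ is uniform and $|u-v|\le\sigma|\xi|$, so this copula has Spearman correlation at least $\rho$.

Put $N=\lfloor u+\sigma\xi\rfloor$. Given $N$, the map $u+\sigma\xi\mapsto v$ is an isometry. So
$$h(v\mid u)\ge\tfrac12\log(2\pi e\sigma^2)-H(N),$$
where the Shannon entropy $H(N)$ tends to zero with $\sigma$. By convexity, $I$ is nondecreasing in $\rho\ge0$. Thus $I\le-\frac12\log(2\pi e\sigma^2)+o(1)$. ∎

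### A.6 Proof of Theorem 5.1

As in Appendix A.2, we may take $k$ large and $d=84$. It suffices to find a density $q$ that passes $\mathcal T$, with $\beta(q)\notin\mathcal M$ and $D(q)\le C\log k$. Rescale each coordinate to $[-1,1]$.

**The coordinates:** Consider the following linear forms in $Y,B_0,\dots,B_4$:
$$Y,\qquad\frac{Y\pm B_i}2,\qquad\frac{Y\pm B_i\pm2B_j}4\quad\big(i\ne j,\ \{i,j\}\ne\{0,1\}\big).$$
There are $1+10+72=83$ forms $l_a$. Assign a coordinate $X_a$ to each, and call the last coordinate $W$.

On the cube, let $Y$ be the coordinate assigned to the first form. Let $B_i$ be the coordinate assigned to $(Y+B_i)/2$ minus the one assigned to $(Y-B_i)/2$. Put
$$\Delta=\sum_a\big(X_a-l_a(Y,B)\big)^2,\qquad S=\frac{B_0+B_1}2 .$$

**A moment inequality for copulas:** Take any copula and put $\delta=E\Delta$. All variables are bounded, so
$$El_a^2=\tfrac13+O(\sqrt\delta),\qquad El_a^4=\tfrac15+O(\sqrt\delta).$$
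In particular, $EB_i^2=1+O(\sqrt\delta)$.

Let $i,j$ range over one of the sets $\{0,2,3,4\}$ and $\{1,2,3,4\}$. Let $M_1$ be the average of $(Y\pm B_i)^4$ over indices and signs. Let $M_2$ be the average of $(Y\pm B_i\pm2B_j)^4$ over ordered pairs $i\ne j$ and signs. Expanding gives
$$M_2-5M_1+4Y^4=3\sum_iB_i^4+2\sum_{i\ne j}B_i^2B_j^2 .$$
It follows that
$$\sum_i(B_i^2-1)^2+2\Big(\sum_iB_i^2-4\Big)^2=M_2-5M_1+4Y^4-18\sum_iB_i^2+36 .$$
The right side has expectation
$$\frac{256-80+4}5-72+36+O(\sqrt\delta)=O(\sqrt\delta).$$
Hence $E\big||B_i|-1\big|\le C\delta^{1/4}$ for $i=0,1$.

Let $\eta\in[0,1]$. When $B_0,B_1\in\{\pm1\}$, we have $S\in\{0,\pm1\}$, and so $WS-\eta S^2\le(|W|-\eta)_+$. The left side is Lipschitz in $B_0,B_1$. Every copula therefore satisfies
$$E[WS-\eta S^2]\le\tfrac12(1-\eta)^2+C(E\Delta)^{1/4}.\tag{10}$$
Both sides depend only on moments of degree at most two.

**A density that violates it:** Take $b$ and $\eta$ from (3), with $\eta_0=1$, for the $k$ functions $w\mapsto t(\frac{1+w}2)+t(\frac{1-w}2)$, $t\in\mathcal T$. Let $W$ have density $\frac12(1+b(|w|))$. This marginal passes the tests.

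Put $B_0=\operatorname{sign}W$. Put $B_1=B_0$ if $|W|>\eta$, and $B_1=-B_0$ otherwise. Both are fair signs. Let $Y$ be uniform on $[-1,1]$ and let $B_2,B_3,B_4$ be fair signs, independent of each other and of $W$. Set $X_a=l_a(Y,B)$.

No form contains both $B_0$ and $B_1$, so every $X_a$ is uniform. Also $\Delta=0$, and
$$E[WS-\eta S^2]=E(|W|-\eta)_+=\tfrac12(1-\eta)^2+\frac{c_0}{(k+1)^2}.$$

Divide $[-1,1]$ into $N=k^5$ equal cells. Resample each coordinate independently from its own marginal, conditioned on its cell. The resulting law $q$ has the same marginals. Its density relative to the uniform law is at most $2N^{83}$, so $D(q)\le415\log k+\log2$.

Each coordinate moves by at most $2/N$. The left side of (10) therefore changes by $O(k^{-5})$, while $(E_q\Delta)^{1/4}=O(k^{-5/2})$. For large $k$, $q$ violates (10), and so $\beta(q)\notin\mathcal M$. ∎
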